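# Limits of Black-Box Refitting for Causal Inference with Unstructured Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar outcome, one regression buys double robustness: a propensity error $\varepsilon$ and a regression error $\delta$ leave a bias of order $\varepsilon\delta$. For a text or an image, the feature to be regressed may itself have to be learned. Wibisono and Wang (2026a) therefore learn their *maximally contrasting feature* by inverse propensity weighting (IPW) alone. We determine how much repeated regression can improve on this choice. Our model is structure-agnostic, with uniform overlap, a known outcome marginal, a sup-norm propensity error $\varepsilon$, and $T$ adaptive calls to a black-box regression with root-mean-square error $\delta$. Rates refer to worst-case regret, apart from sampling error.

For every feature class containing a constant, nested refitting is matched, up to a constant factor, by regressing $O(T\delta^{-4}\log(T/\delta))$ features fixed in advance. For linear-sigmoid scores of a Gaussian embedding in dimension $d\ge2$, and $\log(T/\delta)\le d$, the minimax regret has order
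$$
\varepsilon\,\min\left\{1,\ \sqrt{\frac{\log\{ed/\log(T/\delta)\}}{\log(1/\delta)}}\right\}.
$$
Thus even exponentially many refits improve on IPW by at most a factor of order $\sqrt{\log(1/\delta)}$. In the same setting, IPW is minimax optimal up to a constant for sigmoid networks with at least $C\sqrt{\log(1/\delta)}$ hidden units. We also treat unstructured treatments, under bounded conditional densities.

## 1 Introduction

Double robustness is inexpensive when the outcome is a number. The analyst fits a propensity score and an outcome regression, and the bias of their combination is bounded by a multiple of the product of their errors (Robins et al., 1994).

When the outcome is a document or an image, the number to be analyzed may not be known in advance. Wibisono and Wang (2026a) propose to learn it. Given a class $\mathcal G$ of scores $g:\mathcal Y\to[0,1]$, their maximally contrasting feature (MCF) maximizes
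$$
\theta(g)=\mathbb E[g\{Y(1)\}-g\{Y(0)\}].
$$

As a running example, suppose a school district offers a writing tutor. The treatment $A$ records whether a student enrolls, the outcome $Y$ is an embedding of the student's final essay, and the covariates $X$ describe earlier coursework. The district wants to know which aspect of the essays tutoring changes most.

**Why one regression is not enough.** A doubly robust estimate of $\theta(g)$ uses the regression of $g(Y)$ on $(X,A)$. A fit for essay length says little about essay organization, so the regression must be redone as $g$ moves. Wibisono and Wang report that two nested schemes of this kind were unstable, and they optimize an IPW objective instead. Its bias is of order $\varepsilon$. This leaves open whether a better nested scheme could recover $\varepsilon\delta$.

**Counting refits.** We treat the regression method as a black box and count its calls. Each call may depend on the data and on all earlier fits, and all other computation is free. The question is how the smallest achievable regret depends on the number $T$ of calls.

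**What refits buy.** Write
$$
\Lambda=\log(T/\delta),\qquad
\Gamma=\min\left\{1,\sqrt{\frac{\log(ed/\Lambda)}{\log(1/\delta)}}\right\}. \tag{1}
$$
In the model of Section 2.1, we prove matching upper and lower bounds of the following orders as the sample size grows.

| Feature class | Range | Minimax regret |
|---|---|---|
| Linear-sigmoid scores of a Gaussian outcome in $\mathbb R^d$, $d\ge2$ | $\Lambda\le d$ | $\varepsilon\Gamma$ |
| Sigmoid networks with at least $C\sqrt{\log(1/\delta)}$ hidden units, same outcome | $\Lambda\le d$ | $\varepsilon$ |
| All scores on $k$ equally likely outcome types, $k$ even | $T\ge C\delta^{-10}$ | $\varepsilon\min\{1,\delta\sqrt{1+k/\log T}\}$ |

If someone names a score, the district can measure its effect with bias $O(\varepsilon\delta)$ using one regression. Finding the best linear score to that accuracy takes nearly as many regressions as a grid search over all directions.

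**Contributions.** Within this model, we make four contributions.

1. We characterize the minimax regret by an approximation width of the feature class, up to a factor $O(\delta^{-4}\log(T/\delta))$ in the number of refits. The upper bound needs no nesting.
2. We find the sharp tradeoff between refits and regret for linear scores of Gaussian embeddings, from one refit up to $\delta e^d$ refits.
3. We show that, in the same range, the IPW objective cannot be improved beyond a constant factor for small networks.
4. We extend the characterization to paired treatment and outcome features under bounded conditional densities. There the two widths multiply.

### 1.1 Related work

Four lines of work bear on these results.

**Learned causal features.** The MCF, its paired version, and the observation that its regression target moves are due to Wibisono and Wang (2026a); see also Wibisono and Wang (2026b). They give no lower bounds. Egami et al. (2022) fix a codebook of text features before estimating effects. In our algorithm a codebook serves only for adjustment, and the reported feature is still learned from $\mathcal G$.

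**Structure-agnostic lower bounds.** Balakrishnan et al. (2023) study estimation when only the accuracy of nuisance fits is known. Jin and Syrgkanis (2024) show that the product rate is optimal for a fixed average treatment effect. Our hard distributions use the random-sign mixtures of these papers and of Robins et al. (2009). Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain finer rates by separating the approximation and stochastic errors of the learners. These results concern a fixed estimand. With a learned feature and limited refits, our lower bound rises from $\varepsilon\delta$ to as much as $\varepsilon$.

**Nuisances that depend on the target.** Belloni et al. (2017) fit a continuum of regressions. Kallus et al. (2024) show that fitting at one pilot estimate suffices for a regular, well-identified estimating equation. Our bounds show that no such shortcut holds uniformly for the MCF. There is no conflict, because all contrasts in our hard distributions are $O(\varepsilon)$ and an IPW pilot is uninformative.

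**Statistical queries.** Our counting arguments come from statistical query theory (Blum et al., 1994; Szörényi, 2009). The minimax step in Lemma 2 follows Feldman (2017), and our width resembles the approximate factorization norms of Edmonds et al. (2020). Hiding a bounded, moment-matching function along an unknown Gaussian direction follows Diakonikolas et al. (2017, 2021). For small $\log T$, formula (1) mirrors the $d^{\Theta(1/\gamma^2)}$ query complexity of agnostically learning halfspaces to accuracy $\gamma$. To our knowledge, the reduction from refitting, the characterization of causal regret, and the matching tradeoff up to exponentially many calls are new.

### 1.2 Organization of the paper

Section 2 defines the model, gives the general characterization, and evaluates it for three classes. Section 3 treats unstructured treatments. Section 4 discusses scope. Proofs are in the supplementary materials.

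## 2 Learning the MCF from black-box regressions

Throughout, $0<\varepsilon\le1/4$, $0<\delta\le1/3$, and $n,T\ge1$. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 Setup, refits, and regret

**Observed data.** We observe $n$ independent copies of $(X,A,Y)$, with $A\in\{0,1\}$.

**Assumption 1 (Design).** Consistency and unconfoundedness hold. The covariate $X$ is uniform on $[0,1]$, and $Y$ has a known marginal law $\nu$. The propensity score $e(x)$ and a supplied estimate $\hat e(x)$ take values in $[1/4,3/4]$, and $\sup_x|\hat e(x)-e(x)|\le\varepsilon$.

No smoothness in $x$ is assumed, and the upper bounds do not use the law of $X$. With $m_g(x,a)=\mathbb E\{g(Y)\mid X=x,A=a\}$, the contrast is $\theta(g)=\mathbb E\{m_g(X,1)-m_g(X,0)\}$.

**Assumption 2 (Black-box regression).** A *refit* is requested by specifying the law of an auxiliary index $U$, independent of $(X,A,Y)$, and a measurable target $q(x,a,u,y)\in[-1,1]$. The black box maps each request to a function $\hat m$ satisfying
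$$
\mathbb E\Big[\hat m(X,A,U)-\mathbb E\{q(X,A,U,Y)\mid X,A,U\}\Big]^2\le\delta^2 .
$$

The box may be thought of as trained on separate data. The analyst receives the entire fitted function. Taking $q=g(y)$ gives an ordinary refit. Taking a rescaled bounded derivative of the score gives a gradient regression. Letting $U$ be a random parameter vector gives a hypernetwork that fits many scores at once.

**Regret.** A procedure sees $\hat e$ and the sample, requests at most $T$ refits adaptively, and returns any measurable score $\hat g:\mathcal Y\to[0,1]$. It may randomize. Define
$$
R_n(T)=\inf_{\text{procedures}}\ \sup\ \mathbb E\Big[\sup_{g\in\mathcal G}\theta(g)-\theta(\hat g)\Big]_+,
$$
where the outer supremum is over laws, estimates $\hat e$, and black boxes satisfying Assumptions 1 and 2.

Write $\langle b,q\rangle=\int bq\,d\nu$, and let $\|\cdot\|_p$ be the $L_p(\nu)$ norm. If $\mathcal N(\zeta)$ is the size of a smallest $\zeta$-net in $\mathcal G$ for $\|\cdot\|_1$, the sampling error is measured by
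$$
s_n(\mathcal G)=\inf_{\zeta>0}\Big\{\zeta+\sqrt{\log\{2\mathcal N(\zeta)\}/n}\Big\}.
$$
A class of pseudo-dimension $p\ge1$ has $\mathcal N(\zeta)\le e(p+1)(2e/\zeta)^p$ for $\zeta\le1$ (Haussler, 1995). For such a class, $s_n\le C\sqrt{p\log(en)/n}$.

### 2.2 Replacing nested refits by a codebook

A *codebook* is a list of functions $q_1,\dots,q_N:\mathcal Y\to[-1,1]$. If $g$ is close to a linear combination of them, the same combination of their regressions approximates $m_g$. Large coefficients amplify the regression errors. The *codebook width* accounts for both costs:
$$
w_N(\mathcal G,\delta)=\inf_{q_1,\dots,q_N}\ \sup_{g\in\mathcal G}\ \inf_{\alpha\in\mathbb R^{N+1}}
\Big\{\Big\|g-\alpha_0-\sum_{j=1}^N\alpha_jq_j\Big\|_1+\delta\sum_{j=1}^N|\alpha_j|\Big\}. \tag{2}
$$
It is nonincreasing in $N$ and at most $1/2$.

**Algorithm 1** (*Codebook adjustment*).

*Input:* the sample, $\hat e$, a codebook, and a finite net $\mathcal G_0\subset\mathcal G$.

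1. Obtain a fit $\hat m_j(x,a)$ for each target $q_j(Y)$.
2. For each $g\in\mathcal G_0$, choose nearly optimal coefficients in (2). Let $\hat m_g$ be $\alpha_0+\sum_j\alpha_j\hat m_j$, clipped to $[0,1]$.
3. With $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$, return a maximizer over $\mathcal G_0$ of
$$
\hat\theta(g)=\frac1n\sum_{i=1}^n\Big[\hat m_g(X_i,1)-\hat m_g(X_i,0)+\frac{2A_i-1}{\hat e_{A_i}(X_i)}\{g(Y_i)-\hat m_g(X_i,A_i)\}\Big].
$$

**Proposition 1 (Characterization of the regret).** *Suppose Assumptions 1 and 2 hold and $\mathcal G$ contains a constant function. Let $T'=\lceil CT\delta^{-4}\log(T/\delta)\rceil$. For every $n$,*
$$
c\,\varepsilon\,w_{T'}(\mathcal G,\delta)\ \le\ R_n(T)\ \le\ C\{\varepsilon\,w_T(\mathcal G,\delta)+s_n(\mathcal G)\}.
$$
*Algorithm 1 attains the upper bound, with a codebook chosen before seeing the data.*

The proof is in Appendix B. Apply the upper bound with $T'$ in place of $T$. Up to a constant and sampling error, one batch of $T'$ regressions then matches the worst-case regret of every nested procedure with $T$ refits.

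The lower bound has a simple mechanism. An unrecognized function of the covariates shifts enrollment by $O(\varepsilon)$ and tilts the essay distribution in a direction $b$. The resulting confounding exactly cancels the true effect in the marginal law of $(A,Y)$. A regression reveals this function only if its target is already correlated with $b$.

### 2.3 Linear scores of a Gaussian embedding

Let $\nu=\mathcal N(0,I_d)$ with $d\ge2$, let $\sigma$ be the logistic function, and set
$$
\mathcal G_{\rm lin}=\{y\mapsto\sigma(\beta^\top y+t):\beta\in\mathbb R^d,\ t\in\mathbb R\}.
$$
Every nondegenerate Gaussian marginal reduces to this case by whitening.

**Proposition 2 (Sharp tradeoff for linear scores).** *Under Assumptions 1 and 2, let $\mathcal G=\mathcal G_{\rm lin}$ and $\log(T/\delta)\le d$. With $\Gamma$ as in (1),*
$$
c\,\varepsilon\,\Gamma\ \le\ R_n(T)\ \le\ C\Big\{\varepsilon\,\Gamma+\sqrt{d\log(en)/n}\Big\}.
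$$
*The upper bound uses nonadaptive refits.*

The proof is in Appendix C. Regression accuracy enters only through its logarithm. If $\log(T/\delta)\le d^{0.99}$, then $\Gamma$ has order $\min\{1,\sqrt{\log d/\log(1/\delta)}\}$, whatever the value of $T$. In this range, one indexed refit achieves the same order as all $T$. If also $\delta\ge d^{-K}$ with $K\ge1$, the gain over IPW is at most a factor $C\sqrt K$.

The next result shows when the product rate returns.

**Proposition 3 (Cost of the product rate).** *Under Assumptions 1 and 2, with $\mathcal G=\mathcal G_{\rm lin}$ and any $T\ge1$,*
$$
c\,\varepsilon\Big\{\delta+\frac{(\delta^2/T)^{1/(d-1)}}{\sqrt{\log(1/\delta)}}\Big\}
\le R_n(T)\le
C\Big\{\varepsilon\big(\delta+T^{-1/(d+1)}\big)+\sqrt{d\log(en)/n}\Big\}.
$$

The proof is in Appendix D. A regret of at most $K\varepsilon\delta$ therefore requires
$$
T\ge\delta^2\Big(\frac{c}{K\delta\sqrt{\log(1/\delta)}}\Big)^{d-1},
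$$
while $\delta^{-(d+1)}$ refits give regret $O(\varepsilon\delta)$ in large samples.

### 2.4 Networks and the oracle class

Let $\mathcal G_H$ consist of the networks $\sigma\{t_0+\sum_{h=1}^H\alpha_h\sigma(\beta_h^\top y+t_h)\}$ with unrestricted real parameters.

**Proposition 4 (Optimality of IPW for networks).** *Under Assumptions 1 and 2, let $\nu=\mathcal N(0,I_d)$, $d\ge2$, and $\log(T/\delta)\le d$. Let $\mathcal G=\mathcal G_H$ with $H\ge C\sqrt{\log(1/\delta)}$. Then $R_n(T)\ge c\varepsilon$ for every $n$. Maximizing the IPW objective over a net, with no refits, has regret at most $C\{\varepsilon+s_n(\mathcal G_H)\}$.*

The proof is in Appendix E. These networks have finite pseudo-dimension (Karpinski and Macintyre, 1997), so $s_n(\mathcal G_H)\to0$.

**Remark 1 (Unbounded targets).** The lower bounds in Propositions 2–4 also hold for a stronger box, which accepts every square-integrable target and errs by at most $\delta$ times the target's root mean square. This covers unbounded gradients and rescaled differences between successive scores. Appendix C verifies the claim.

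On a finite outcome space, the dependence on $\delta$ remains linear.

**Proposition 5 (Finitely many outcome types).** *Under Assumptions 1 and 2, let $\nu$ be uniform on an even number $k$ of points, and let $\mathcal G$ contain all $[0,1]$-valued scores. If $T\ge C\delta^{-10}$, then*
$$
c\,\varepsilon\,\Gamma_k\le R_n(T)\le C\{\varepsilon\,\Gamma_k+s_n(\mathcal G)\},
\qquad \Gamma_k=\min\big\{1,\delta\sqrt{1+k/\log T}\big\}.
$$

The proof is in Appendix F.

## 3 When the treatment is also unstructured

Suppose now that $A$ is the tutor's written feedback. Wibisono and Wang (2026a) learn a treatment score $f\in\mathcal F$ and an outcome score $g\in\mathcal G$ by maximizing
$$
J(f,g)=\mathbb E\operatorname{Cov}\{f(A),g(Y)\mid X\}.
$$
We let both scores take values in $[0,1]$; their narrower range for $f$ only rescales $J$. Both nuisance regressions now move with the features.

**Assumption 3 (Paired model).** The covariate is uniform on $[0,1]$. The treatment and outcome have known marginals $\mu$ and $\nu$. Their conditional laws given $X$ have densities at most $2$ with respect to these marginals. A refit regresses any $q(X,A,U,Y)\in[-1,1]$ on $(X,U)$, with root-mean-square error at most $\delta$.

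Define $R_n^{\rm pair}(T)$ as before, with $J$ in place of $\theta$. The width and sampling error of $\mathcal F$ are computed under $\mu$.

**Proposition 6 (Paired features).** *Suppose Assumption 3 holds and both classes contain a constant. With $T'$ as in Proposition 1,*
$$
R_n^{\rm pair}(T)\ge c\,w_{T'}(\mathcal F,\delta)\,w_{T'}(\mathcal G,\delta),
$$
$$
R_n^{\rm pair}(2T)\le C\{w_T(\mathcal F,\delta)\,w_T(\mathcal G,\delta)+s_n(\mathcal F)+s_n(\mathcal G)\}.
$$
*If $\mu=\nu=\mathcal N(0,I_d)$, $d\ge2$, both classes are $\mathcal G_{\rm lin}$, $T\ge2$, and $\log(T/\delta)\le d$, then*
$$
c\,\Gamma^2\le R_n^{\rm pair}(T)\le C\{\Gamma^2+\sqrt{d\log(en)/n}\}.
$$

The proof is in Appendix G. In the Gaussian case, any named pair can be evaluated with bias $\delta^2$, yet the search has regret at least $c/\log(1/\delta)$.

## 4 Discussion

In this model, the value of outcome regression for learning a causal feature is governed by how well a codebook approximates the feature class. For Gaussian embeddings and $\log(T/\delta)\le d$, the gain over IPW is at most logarithmic for linear scores and constant for small networks. Better bi-level optimization cannot change these worst-case rates.

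The results have limits. We count regressions rather than running time. Proposition 1 has slack in the number of refits, and Proposition 3 is not sharp up to constants. The lower bounds concern effects comparable to the propensity error, so localization may still help when the best feature is well separated. They also concern black-box access. Smoothness in the covariates, access to a learner's internals, or a model of the whole conditional outcome law can evade them. For example, a conditional law with mean total-variation error $\delta$ gives bias $O(\varepsilon\delta)$ for all scores at once, by (5) below.

# Supplementary Materials

## A Three lemmas

A *probe* is a measurable function $q:\mathcal Y\to[-1,1]$. For $\gamma>0$, let
$$
\mathcal B_\gamma=\Big\{b:\ |b|\le1,\ \langle b,1\rangle=0,\ \sup_{g\in\mathcal G}|\langle b,g\rangle|\ge\gamma\Big\}.
$$

**Lemma 1 (Duality).** *If probes $q_1,\dots,q_N$ satisfy $\max_j|\langle b,q_j\rangle|>\delta$ for every $b\in\mathcal B_\gamma$, then $w_N(\mathcal G,\delta)\le\gamma$.*

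*Proof.* Give $L_1(\nu)\times\mathbb R^N$ the norm $\|h\|_1+\delta\sum_j|\alpha_j|$. The inner infimum in (2) is the distance from $(g,0)$ to the subspace of pairs $(\alpha_0+\sum_j\alpha_jq_j,\ \alpha_{1:N})$. By Hahn–Banach, this distance equals
$$
\max\{\langle b,g\rangle:\ |b|\le1,\ \langle b,1\rangle=0,\ \max_j|\langle b,q_j\rangle|\le\delta\}.
$$
No feasible $b$ lies in $\mathcal B_\gamma$, so the maximum is at most $\gamma$. ∎

Let $N(\eta,\delta)=\lceil C_0\,\eta^{-1}\delta^{-2}\log\{e/(\eta\delta^2)\}\rceil$, with $C_0$ a large absolute constant.

**Lemma 2 (From detection to a codebook).** *Let $\eta,\delta\in(0,1)$ and $N=N(\eta,\delta)$.*

*(a) If $w_N(\mathcal G,\delta)>\gamma$, some finitely supported law $\pi$ on $\mathcal B_\gamma$ satisfies $\pi\{|\langle b,q\rangle|>3\delta\}\le\eta$ for every probe $q$.*

*(b) If a random probe satisfies $\mathbb P\{|\langle b,q\rangle|>3\delta\}>\eta$ for every $b\in\mathcal B_\gamma$, then $w_N(\mathcal G,\delta)\le\gamma$.*

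*Proof.* Part (b) follows from (a) and Fubini's theorem. For (a), suppose no such $\pi$ exists, and fix a finite set $B\subset\mathcal B_\gamma$. Probes produce finitely many patterns $(\mathbf 1\{|\langle b,q\rangle|>3\delta\})_{b\in B}$. The finite minimax theorem therefore gives a finitely supported random probe with $\mathbb P\{|\langle b,q\rangle|>3\delta\}\ge\eta$ for all $b\in B$.

We use double sampling (Haussler and Welzl, 1987) with a perceptron cover (Zhang, 2002). Draw independent copies $q_1,\dots,q_N,q_1',\dots,q_N'$. Let $E$ be the event that some $b\in B$ has $|\langle b,q_j\rangle|<2\delta$ for all $j$. Since $\eta N\ge8$, Chebyshev's inequality shows that, given $E$, with probability at least $1/2$ such a $b$ also has $|\langle b,q_j'\rangle|>3\delta$ for at least $\eta N/2$ indices.

Given $b$, start from $h=0$. While one of the $2N$ probes has $|\langle b-h,q\rangle|>\delta/2$, add $\pm\delta q/2$ to $h$, with the sign of that inner product. Each step lowers $\|b-h\|_2^2$ by at least $\delta^2/4$. The final $h$ thus belongs to a set of at most $(4N+1)^{4/\delta^2}$ functions determined by the unordered collection of probes.

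For the $b$ above, $|\langle h,q_j\rangle|<5\delta/2$ for all $j$, while $|\langle h,q_j'\rangle|>5\delta/2$ for at least $\eta N/2$ indices. Under independent random swaps of $q_j$ and $q_j'$, this has probability at most $2^{-\eta N/2}$ for each fixed $h$. Hence, for large $C_0$,
$$
\mathbb P(E)\le2(4N+1)^{4/\delta^2}2^{-\eta N/2}<1 .
$$

Some $N$ probes therefore satisfy $\max_j|\langle b,q_j\rangle|\ge2\delta$ for all $b\in B$. For each $b$, this condition defines a weak-$*$ closed subset of the compact $N$-fold product of the unit ball of $L_\infty(\nu)$. By the finite intersection property, one list works for all of $\mathcal B_\gamma$. Lemma 1 gives $w_N\le\gamma$, a contradiction. ∎

For a random probe $q$, write $V_q(b)=\mathbb E_q\langle b,q\rangle^2$. Call a finitely supported law $\pi$ on $\mathcal B_\gamma$ *hidden* if
$$
\pi\{V_q(b)>10\delta^2\}\le\frac1{8T}\quad\text{for every random probe }q .
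$$
Since $V_q(b)\le9\delta^2+\mathbb P_q\{|\langle b,q\rangle|>3\delta\}$, Markov's inequality shows that $\pi$ is hidden whenever
$$
\pi\{|\langle b,q\rangle|>3\delta\}\le\frac{\delta^2}{8T}\quad\text{for every fixed probe }q. \tag{3}
$$

**Lemma 3 (Hidden laws force regret).** *If $\mathcal G$ contains a constant and there is a hidden law on $\mathcal B_\gamma$, then $R_n(T)\ge\varepsilon\gamma/12$ for every $n$.*

*Proof.* **The distributions.** Divide $[0,1]$ into $4n^2$ equal cells. Let $\lambda(x)$ equal $+1$ on one half of each cell and $-1$ on the other, with independent uniform choices of the positive half. Write $s=2a-1$. Define $P_{b,\lambda}$ by
$$
\mathbb P(A=a\mid X=x)=\frac{1-\varepsilon s\lambda(x)}2,\qquad
\frac{dP_{Y(a)\mid X=x}}{d\nu}(y)=1+\frac{\{\lambda(x)+\varepsilon s\}\,b(y)}8,
$$
with the potential outcomes independent of $A$ given $X$.

Let $P_0=\mathrm{Unif}[0,1]\otimes\mathrm{Ber}(1/2)\otimes\nu$. Because $(1-\varepsilon s\lambda)(\lambda+\varepsilon s)=(1-\varepsilon^2)\lambda$,
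$$
\frac{dP_{b,\lambda}}{dP_0}=1+\lambda(x)\Big\{\frac{(1-\varepsilon^2)b(y)}8-\varepsilon s\Big\}. \tag{4}
$$
Since $\int\lambda=0$, the outcome marginal is $\nu$, and Assumption 1 holds with $\hat e\equiv1/2$. The contrast is $\theta_b(g)=\varepsilon\langle b,g\rangle/4$, which does not depend on $\lambda$.

**The black box.** A request defines the random probe $q(X,A,U,\cdot)$, with $(X,A)$ drawn from $P_0$. If $V_q(b)\le10\delta^2$, the box returns the *null fit* $\int q(x,a,u,y)\,d\nu(y)$. Otherwise it returns the exact regression.

The pointwise error of the null fit is at most $|\langle b,q(x,a,u,\cdot)\rangle|/6$. The law of $(X,A)$ has density at most $2$ with respect to its law under $P_0$. Whenever the null fit is used, its mean squared error is therefore at most $V_q(b)/18\le5\delta^2/9$. Thus Assumption 2 holds.

**A reference run.** Fix a procedure. For each sample and random seed, run it with every request answered by the null fit, and call its output $\hat g_0$. Let $E_b$ be the event that every request in this run has $V_q(b)\le10\delta^2$. Then $E_b=E_{-b}$. On $E_b$, the actual run equals the reference run under both $b$ and $-b$, for every $\lambda$. Since $\pi$ is hidden, $E_b$ holds with $\pi$-probability at least $7/8$ for each sample and seed.

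Let $D$ be the event that the sampled covariates lie in distinct cells, so $P_0^n(D)\ge7/8$. On $D$, the signs $\lambda(X_i)$ are independent and centered. By (4), the average of $P_{\pm b,\lambda}^n$ over $\lambda$ agrees with $P_0^n$ on $D$.

**The regret.** The regrets of any one score under $\theta_b$ and $\theta_{-b}$ sum to at least
$$
\sup_{\mathcal G}\theta_b+\sup_{\mathcal G}(-\theta_b)\ge\varepsilon\gamma/4,
$$
because both suprema are nonnegative. Average over $b\sim\pi$, its sign, and $\lambda$, and keep only the event $D\cap E_b$. The average regret is at least $\frac12\cdot\frac{\varepsilon\gamma}4\cdot\frac34\ge\varepsilon\gamma/12$. ∎

## B Proof of Proposition 1: Characterization of the regret

**Lower bound.** Set $\eta=\delta^2/(8T)$, so that $N(\eta,\delta)\le T'$. For $0<\gamma<w_{T'}(\mathcal G,\delta)$, Lemma 2(a) supplies a law satisfying (3). Apply Lemma 3 and let $\gamma$ increase to $w_{T'}$.

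**Upper bound.** Suppose, more generally, that $N$ codebook regressions each have root-mean-square error at most $\delta'$. By Jensen's inequality and the triangle inequality,
$$
\mathbb E|\hat m_g-m_g|(X,A)\le\Big\|g-\alpha_0-\sum_j\alpha_jq_j\Big\|_1+\delta'\sum_j|\alpha_j| .
$$
Clipping does not increase the error. Write $e_1=e$ and $e_0=1-e$. Then
$$
\mathbb E\hat\theta(g)-\theta(g)=\sum_{a=0}^1(2a-1)\,\mathbb E\Big[\Big\{\frac{e_a(X)}{\hat e_a(X)}-1\Big\}(m_g-\hat m_g)(X,a)\Big].
$$
Since $|e_a/\hat e_a-1|\le4\varepsilon\le16\varepsilon e_a$,
$$
|\mathbb E\hat\theta(g)-\theta(g)|\le16\varepsilon\,\mathbb E|\hat m_g-m_g|(X,A). \tag{5}
$$

The requests do not depend on the sample, so the summands of $\hat\theta$ are independent. They lie in $[-5,5]$, and Hoeffding's lemma gives
$$
\mathbb E\max_{g\in\mathcal G_0}|\hat\theta(g)-\mathbb E\hat\theta(g)|\le5\sqrt{2\log(2|\mathcal G_0|)/n}.
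$$
Finally, overlap gives $|\theta(g)-\theta(g')|\le4\|g-g'\|_1$. With a nearly optimal codebook and net, the regret is at most
$$
C\{\varepsilon\,w_N(\mathcal G,\delta')+s_n(\mathcal G)\}. \tag{6}
$$
Take $N=T$ and $\delta'=\delta$. ∎

## C Proof of Proposition 2: Sharp tradeoff for linear scores

Every nonconstant score in $\mathcal G_{\rm lin}$ is an average of halfspace indicators. Every halfspace indicator is an almost-everywhere limit of such scores. We may therefore define $\mathcal B_\gamma$ using the indicators $\mathbf 1\{v^\top y>t\}$ with $|v|=1$.

### C.1 Lower bound

**A bounded function with no low-degree part.** Fix an integer $j\ge1$ and set $\omega=\sqrt{40j}$. Let $Z$ be standard normal, with density $\varphi$. The $l$th orthonormal Hermite coefficient of $e^{i\omega Z}$ has squared modulus $e^{-\omega^2}\omega^{2l}/l!$. The projection of $\sin(\omega Z)$ onto polynomials of degree at most $j$ therefore has squared norm at most
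$$
\mathbb P\{\mathrm{Poisson}(\omega^2)\le j\}\le2^je^{-\omega^2/2}.
$$
For such a polynomial $p$, Gaussian hypercontractivity gives $\|p\|_4\le3^{j/2}\|p\|_2$ (O'Donnell, 2014). Hölder's inequality then gives $\|p\|_2\le3^j\|p\|_1$. Hence
$$
|\mathbb E\{p(Z)\sin(\omega Z)\}|\le(3\sqrt2\,e^{-10})^j\|p\|_1\le e^{-8j}\|p\|_1 .
$$
By Hahn–Banach, some $\psi_1$ with $|\psi_1|\le e^{-8j}$ has the same inner products with these polynomials as $\sin(\omega Z)$. The function
$$
\psi(t)=\{\sin(\omega t)-\psi_1(t)\}/2 \tag{7}
$$
is bounded by one and orthogonal to all polynomials of degree at most $j$.

Two integrations by parts, together with $\int_0^\infty|\varphi''|<1/2$, give
$$
\int_0^\infty\sin(\omega t)\varphi(t)\,dt\ge\frac{\varphi(0)}\omega-\frac1{2\omega^2}\ge\frac{0.3}\omega .
$$
Since $e^{-8j}\le0.1/\omega$, each function $b_v(y)=\psi(v^\top y)$ with $|v|=1$ lies in $\mathcal B_{0.1/\omega}$. The Hermite expansion also gives $|\langle b_v,b_{v'}\rangle|\le|v^\top v'|^j$.

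**Many nearly orthogonal copies.** Define $\rho\in(0,1)$ and choose $j$ by
$$
1-\rho^2=(\delta^2/T)^{2/(d-1)},\qquad j=\Big\lceil\frac{2\log(1/\delta)}{\log(1/\rho)}\Big\rceil. \tag{8}
$$
For a uniform unit vector $v$, the variable $1-v_1^2$ has law $\mathrm{Beta}((d-1)/2,1/2)$. Rescaling the variable in its distribution function shows that
$$
\mathbb P(|v_1|>\rho)\le(1-\rho^2)^{(d-1)/2}=\delta^2/T .
$$
A maximal set of unit vectors with pairwise $|v^\top v'|\le\rho$ thus has at least $T/\delta^2$ elements. Let $\pi$ be uniform on the corresponding $b_v$.

The Gram matrix of any $M$ of these functions has diagonal entries at most $1$ and off-diagonal entries at most $\delta^2$ in absolute value. Its operator norm is at most $1+M\delta^2$. If all $M$ functions have $V_q(b_v)>10\delta^2$, then
$$
10\delta^2M\le\sum_vV_q(b_v)\le(1+M\delta^2)\,\mathbb E_q\|q\|_2^2\le1+M\delta^2. \tag{9}
$$
Hence $M\le1/(9\delta^2)$, and $\pi$ is hidden. For every $T$, Lemma 3 yields
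$$
R_n(T)\ge c\varepsilon/\sqrt j. \tag{10}
$$

Now suppose $u=\Lambda/d\le1$. By (8), $\rho^2\le1-e^{-8u}$. The ratio $-\log(1-e^{-8u})/\log(e/u)$ is positive and continuous on $(0,1]$, and it tends to one at zero. It is therefore bounded below by a positive constant. Thus $j\le C\Gamma^{-2}$, which proves the lower bound.

**Verification of Remark 1.** Normalize a target so that its second moment under $P_0$ is one. Inequality (9) uses only this normalization. By (4), its second moment under $P_{b,\lambda}$ is at least $5/8$. The squared error $5\delta^2/9$ in Lemma 3 is therefore within the relative tolerance.

### C.2 Upper bound

We show that a radially weighted version of random Fourier features (Rahimi and Recht, 2007) detects every $b\in\mathcal B_\gamma$.

Set $r^2=\Lambda/(2d)$, and fix an integer $1\le j\le d$. Let $W$ have density proportional to $t^{-4}\sin^4(t/4)$. Then $\mathbb E|W|<\infty$, and the characteristic function of $W$ vanishes outside $[-1,1]$. Set
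$$
\gamma=(4+2\mathbb E|W|)/\sqrt j,\qquad \tau=(r/3)^{16j}.
$$
Take $b\in\mathcal B_\gamma$, and choose a halfspace $\{v^\top y>t\}$ whose indicator has inner product at least $\gamma-1/\sqrt j$ with $b$ in absolute value. Define
$$
\tilde b(y)=b(y)\mathbf 1\{|y|^2\le4d\},\qquad \phi(z)=\mathbb E\{\tilde b(Y)e^{izv^\top Y}\}.
$$
The function $\phi$ is entire, and $|\phi(z)|\le e^{|z|^2/2}$.

**Step 1: signal at a moderate frequency.** Let $I=(t,\infty)\cap[-\sqrt j,\sqrt j]$ and $\kappa(x)=\mathbb P(x+W/\sqrt j\in I)$. By Chebyshev's inequality, replacing $b$ by $\tilde b$ changes the inner product by at most $2/(9d)\le1/\sqrt j$. Replacing the half-line by $I$ changes it by at most $1/j$. Also, $\int|\kappa-\mathbf 1_I|\,dx\le2\mathbb E|W|/\sqrt j$. Hence
$$
|\mathbb E\{\tilde b(Y)\kappa(v^\top Y)\}|\ge1/\sqrt j .
$$
The Fourier transform of $\kappa$ is supported in $[-\sqrt j,\sqrt j]$ and bounded by $2\sqrt j$. Fourier inversion gives
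$$
\max_{\omega\in[-\sqrt j,\sqrt j]}|\phi(\omega)|\ge j^{-3/2}\ge e^{-j}.
$$

**Step 2: signal at a low frequency.** Let $F(z)=\phi(\sqrt j\,z)$, and let $p$ be its Taylor polynomial of degree $D=16j$. Cauchy's estimate on $|z|=4$ gives $|F(z)-p(z)|\le e^{8j}(|z|/4)^D$ for $|z|\le1$. The extremal property of Chebyshev polynomials gives
$$
\max_{[-1,1]}|p|\le(2/r)^D\max_{[-r,r]}|p| .
$$
This also holds for complex coefficients, by taking the real part of a rotation of $p$. Therefore
$$
e^{-j}\le(2/r)^D\max_{[-r,r]}|F|+2e^{8j}2^{-D}.
$$
The last term is at most $e^{-j}/2$. So some real $\omega$ with $|\omega|\le r\sqrt j$ satisfies
$$
|\phi(\omega)|\ge\tfrac12e^{-j}(r/2)^{16j}\ge e^{2j}\tau .
$$

**Step 3: a random frequency finds the signal.** For $\xi\in\mathbb R^d$, define
$$
q_\xi(y)=\exp\Big\{i\xi^\top y+\frac{j(|y|^2-4d)}{2d}\Big\}\mathbf 1\{|y|^2\le4d\},
$$
so that $|q_\xi|\le1$. If $\xi\sim\mathcal N(\omega v,(j/d)I_d)$, then $\mathbb E\langle b,q_\xi\rangle=e^{-2j}\phi(\omega)$. Under this law, the event $|\langle b,q_\xi\rangle|>\tau/2$ has probability at least $\tau/2$.

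The likelihood ratio of this law to $\mathcal N(0,(j/d)I_d)$ has second moment $e^{\omega^2d/j}\le e^{r^2d}$. By Cauchy–Schwarz, the same event has probability at least $\tau^2e^{-r^2d}/4$ under the centered law.

Draw $\xi$ from the centered law, and let $q$ be the real or imaginary part of $q_\xi$, each with probability $1/2$. This random probe does not depend on $b$, and
$$
\mathbb P\{|\langle b,q\rangle|>\tau/4\}\ge\tau^2e^{-r^2d}/8 .
$$
Apply Lemma 2(b) with tolerance $\tau/12$ and $\eta=\tau^2e^{-r^2d}/16$. It gives
$$
w_N(\mathcal G_{\rm lin},\tau/12)\le\gamma
\quad\text{for some}\quad
N\le C\tau^{-5}e^{2r^2d}=C\tau^{-5}T/\delta. \tag{11}
$$

**Step 4: fitting the codebook in $T$ calls.** Split the codebook into at most $T$ groups of size at most $\lceil N/T\rceil$. Fit each group in one call, with $U$ uniform on the group. Each function is then fitted with mean squared error at most
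$$
\delta^2\lceil N/T\rceil\le C\tau^{-5}\delta .
$$
This is at most $(\tau/12)^2$ if $\delta\le c_1\tau^7$, for an absolute constant $c_1\le1$.

Choose the largest $j\ge1$ with $\delta\le c_1(r/3)^{112j}$, and note that $\log(3/r)$ has order $\log(ed/\Lambda)$. If no such $j$ exists, then $\Gamma\ge c$, and the claim follows from Proposition 1 and $w_T\le1/2$. Otherwise $j\le\log(1/\delta)\le d$, as required, and maximality gives $j\ge c\log(1/\delta)/\log(3/r)$. Hence $\gamma\le C\Gamma$. Combine (6) with (11), using that $\mathcal G_{\rm lin}$ has pseudo-dimension at most $d+1$. ∎

## D Proof of Proposition 3: Cost of the product rate

Since $\log(1/\rho^2)\ge1-\rho^2$, the integer in (8) satisfies
$$
j\le5\log(1/\delta)(T/\delta^2)^{2/(d-1)}.
$$
Inequality (10) gives the second term of the lower bound. For the first, take the point mass at $b(y)=\delta\operatorname{sign}(y_1)$. It is a hidden law on $\mathcal B_{\delta/2}$, because $V_q(b)\le\delta^2\,\mathbb E_q\|q\|_2^2$.

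For the upper bound, let $\zeta\le1$. Consider two halfspaces with a common threshold $t$ and unit normals satisfying $|v-v'|\le\zeta$. They disagree only if
$$
|(v+v')^\top Y/2-t|\le|(v-v')^\top Y|/2 .
$$
The two linear forms are independent, so this event has probability at most $C\zeta$.

A $\zeta$-net of directions and $O(1/\zeta)$ Gaussian quantiles thus give $(C/\zeta)^{d+1}$ indicators that approximate every halfspace within $C\zeta$ in $L_1(\nu)$. Each nonconstant score is within $C\zeta$ of a convex combination of them. Hence $w_T\le CT^{-1/(d+1)}+\delta$, and Proposition 1 applies. ∎

## E Proof of Proposition 4: Optimality of IPW for networks

Use the law $\pi$ of Appendix C.1, for which $j\le C\Gamma^{-2}\le C\log(1/\delta)$. Let $\omega=\sqrt{40j}$, $L=\lceil\sqrt j\rceil$, and
$$
S=\bigcup_{l=0}^{L-1}\Big(\frac{2\pi l}\omega,\frac{(2l+1)\pi}\omega\Big)\subset[0,2].
$$
By (7),
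$$
\mathbb E\{\psi(Z)\mathbf 1_S(Z)\}\ge\tfrac12\{2L\varphi(2)/\omega-e^{-8j}\}\ge0.008 .
$$
Almost everywhere, $\mathbf 1_S(v^\top y)$ is a signed sum of $2L$ halfspace indicators with thresholds $t_h$. It is therefore the almost-everywhere limit, as $M\to\infty$, of the networks
$$
\sigma\Big(M\Big[\sum_{h=1}^{2L}\pm\,\sigma\{M(v^\top y-t_h)\}-\tfrac12\Big]\Big).
$$
If $H\ge2L$, then $\pi$ is a hidden law on $\mathcal B_{0.008}$ for the class $\mathcal G_H$, and Lemma 3 gives the lower bound. For the upper bound, take $\hat m_g=0$ in Appendix B. ∎

## F Proof of Proposition 5: Finitely many outcome types

**Lower bound.** Pair the outcome types. Let $b$ take the values $\gamma$ and $-\gamma$ on each pair, in independent uniformly random orders, where $\gamma\le1$. Then $b\in\mathcal B_{\gamma/2}$. For every probe, Hoeffding's inequality gives
$$
\mathbb P\{|\langle b,q\rangle|>3\delta\}\le2\exp\{-9\delta^2k/(4\gamma^2)\}.
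$$
If $\gamma\le\delta\sqrt{k/\log T}$, this is at most $2T^{-9/4}\le\delta^2/(8T)$. If $\gamma\le\delta$, the probability is zero. Thus (3) holds for some $\gamma\ge\Gamma_k/\sqrt2$, and Lemma 3 applies.

**Upper bound.** Set $r^2=\min\{1,\log T/(4k)\}$ and $\gamma=6\delta/r$. Every $b\in\mathcal B_\gamma$ has $\|b\|_1\ge\gamma$. If the values $q(y)$ are independent signs with means $r\operatorname{sign}b(y)$, then $\mathbb E\langle b,q\rangle\ge6\delta$. So $\langle b,q\rangle>3\delta$ with probability at least $3\delta$.

The likelihood ratio to uniform signs has second moment at most $(1+r^2)^k\le T^{1/4}$. Under uniform signs, the same event therefore has probability at least $9\delta^2T^{-1/4}$. Lemma 2(b), with $\eta=\delta^2T^{-1/4}$, gives $w_N\le\gamma$ for some $N\le C\delta^{-5}T^{1/2}\le T$. Together with $w_T\le1/2$, this yields $w_T\le C\Gamma_k$. Apply Proposition 1. ∎

## G Proof of Proposition 6: Paired features

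**Lower bound.** Suppose there are hidden laws for $\mathcal F$ and $\mathcal G$ at levels $\gamma'$ and $\gamma$. Draw $b'$ and $b$ independently from them, and take $\lambda$ as in Lemma 3. Given $X=x$, let $(A,Y)$ have density
$$
1+\lambda(x)\{b'(a)-b(y)\}/8
$$
with respect to $\mu\otimes\nu$. The marginal and density conditions of Assumption 3 hold, and direct expansion gives
$$
J(f,g)=\frac1{64}\int b'f\,d\mu\int bg\,d\nu .
$$

Integrating a target $q$ over $y$ gives a random probe $q'$ on the treatment space. Integrating it over $a$ gives a random probe $q''$ on the outcome space. If $V_{q'}(b')$ and $V_{q''}(b)$ are both at most $10\delta^2$, the box returns $\int q\,d(\mu\otimes\nu)$. Its error is at most $2\sqrt{10}\,\delta/8<\delta$. Otherwise the box returns the exact regression.

The reference-run argument of Lemma 3 now applies, with three exceptional events of probability at most $1/8$ each. Replacing $b$ by $-b$ reverses the sign of $J$. Hence
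$$
R_n^{\rm pair}(T)\ge\frac12\cdot\frac58\cdot\frac{\gamma\gamma'}{64}.
$$
The hidden laws of Appendix B give the general lower bound. Those of Appendix C.1 give $c\Gamma^2$.

**Upper bound.** Use a codebook on each side, regress on $X$, and form clipped combinations $\hat m_f$ and $\hat m_g$ as in Algorithm 1. Let $m_f$ and $m_g$ be the true regressions on $X$. If each codebook fit has error at most $\delta'$, the density bound gives
$$
\{\mathbb E(\hat m_g-m_g)^2\}^{1/2}\le2\Big\|g-\alpha_0-\sum_j\alpha_jq_j\Big\|_1+\delta'\sum_j|\alpha_j|,
$$
and likewise for $f$. Over a product of nets, maximize
$$
\frac1n\sum_{i=1}^n\{f(A_i)-\hat m_f(X_i)\}\{g(Y_i)-\hat m_g(X_i)\}.
$$
Its bias is $\mathbb E\{(m_f-\hat m_f)(m_g-\hat m_g)\}$. By Cauchy–Schwarz, nearly optimal codebooks bound this by four times the product of the widths, plus an arbitrarily small term.

The summands lie in $[-1,1]$, and $J$ is $1$-Lipschitz in each argument for the $L_1$ norm. The sampling and net errors are therefore at most $C\{s_n(\mathcal F)+s_n(\mathcal G)\}$. Taking $\delta'=\delta$ proves the general upper bound.

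In the Gaussian case, use the codebook of Appendix C.2 with $\lfloor T/2\rfloor$ calls on each side. Replacing $T$ by $\lfloor T/2\rfloor$ changes $\Lambda$ by at most a factor of two, and so changes $\Gamma$ by at most a constant factor. The bias is at most $C\Gamma^2$. ∎
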